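# A Short Analysis of Greedy Scheduling for Weighted Flow-time with Speed Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the guarantees of Anand, Garg and Kumar for greedy on-line scheduling on unrelated machines, with pre-emption and without migration. The algorithms are theirs. We write the interaction of a new job with a waiting job as the minimum of two terms, and let one threshold decide which term to use. For $0<\varepsilon\le1$, we obtain the following:

- For weighted flow-time, the greedy algorithm with speed $1+\varepsilon$ is $2(1+\frac1\varepsilon)$-competitive.
- For the weighted $\ell_k$ norm of flow-time and any real $k\ge1$, their two-stage algorithm, which has speed $(1+\varepsilon)^2$, is $\frac{24k}{\varepsilon^2}$-competitive. This strengthens their main theorem, whose bound is $O(k/\varepsilon^{2+1/k})$. For $k\geq2$, the exponent of $\varepsilon$ improves to $2-\frac1k$, which is optimal among deterministic immediate-dispatch algorithms.
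- For weighted flow-time plus energy with power function $\sigma^\gamma$, $\gamma>1$, a variant of the argument recovers their ratio of $O(\gamma^2)$.

## 1 Introduction

Consider jobs which arrive over time and have to be scheduled on unrelated machines. The flow-time of a job is the time from its release to its completion. We want to minimize the weighted sum of flow-times or, to discourage starvation, their weighted $\ell_k$ norm. No on-line algorithm has a bounded competitive ratio for total flow-time in this setting [10], so it is customary to give the algorithm slightly faster machines than the optimum.

Anand, Garg and Kumar [1] analyzed greedy algorithms in this model by dual fitting. Their main theorem gives a ratio of $O(k/\varepsilon^{2+1/k})$ for the weighted $\ell_k$ norm. Most of its proof goes into dual feasibility. The jobs ahead of a new job and those behind it are treated separately. The second group is then split twice more, and the estimates are spread over four claims and two auxiliary lemmas.

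We show that these distinctions are unnecessary. With $0<\varepsilon\le1$, we prove the following results for the algorithms of [1]:

- For weighted flow-time and speed $1+\varepsilon$, the ratio is at most $2(1+1/\varepsilon)$ (Theorem 4.1).
- For the weighted $\ell_k$ norm, $k\ge1$, and speed $(1+\varepsilon)^2$, the ratio is at most $24k/\varepsilon^2$ (Theorem 5.1). This is our main result.
- For weighted flow-time plus energy with power function $\sigma^\gamma$, $\gamma>1$, the ratio is $O(\gamma^2)$ (Theorem 6.1).

To see the idea, take two jobs with weights $w,w'$ and remaining sizes $p,p'$ on one unit-speed machine. The denser job goes first, so the weighted delay that one causes the other is $\min(wp',w'p)$. We may bound this minimum by either term, *regardless of which job goes first*. Suppose the job of weight $w$ has just arrived, and we want to compare its cost with the state of the queue at a later time. For the jobs near the front of the queue we use $wp'$, since their total size is small. For the others we use $w'p$, since they will still be waiting. For the $\ell_k$ norm, each minimum is merely multiplied by a derivative of $x^k$, and the same split works.

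Section 4 presents the argument for weighted flow-time. The proof of the main theorem consists of Lemma 3.1 and Section 5.2, and uses no outside result. Section 5.3 determines the dependence on $\varepsilon$ for $k\ge2$, and Section 6 treats energy. Neither is needed for the main theorem.

## 2 Related Work

Speed augmentation is due to Kalyanasundaram and Pruhs [13]. Bansal and Pruhs [4] used it for weighted $\ell_k$ norms on a single machine. On unrelated machines, Chadha et al. [6] obtained a ratio of $O(1/\varepsilon^2)$ for weighted flow-time, and Im and Moseley [11] obtained $O(k/\varepsilon^{2+2/k})$ for the $\ell_k$ norm. Both proofs use potential functions. For $k=1$, Chen, Im and Petety [7] rederived the $O(1/\varepsilon)$ bound of [1] from a potential function and supermodularity.

The closest work is [1], and we keep its accounting. Our quantities $Q_j$ and $\beta_i(t)$ are its dual variables, Lemma 3.1 is weak duality with the linear program left out, and Lemma 5.3 sharpens its comparison of the two stages. Thresholds on remaining time also occur there. Our contribution is the proof of the central inequality, Lemma 5.2, through (5.1). The formula for pairwise delays as a minimum is familiar from Smith's rule (see, e.g., Cole et al. [8]). Jäger, Lindermayr and Zondervan [12] use a similar minimum, and the same averaging over the optimal schedule, for non-clairvoyant weighted flow-time.

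Nguyen [14] extended dual fitting to non-convex programs, and states a ratio of $O(k/\varepsilon^{1+1/k})$ for the $\ell_k$ norm with a different algorithm. We have not checked that analysis. By Theorem 5.2, such a ratio is not attainable by deterministic immediate dispatch when $k>2$. For flow-time plus energy, Nguyen [14] and Devanur and Huang [9] obtain the better ratio $O(\gamma/\log\gamma)$. Section 6 only shortens the proof of the bound in [1].

## 3 Preliminaries

There are finitely many jobs. Job $j$ has release date $r_j$, and on machine $i$ it has size $p_{ij}>0$ and weight $w_{ij}>0$. A machine on which $j$ cannot run is ignored for $j$. Jobs may be pre-empted but may not migrate. Jobs with equal release dates are presented one at a time. If a schedule $\mathcal S$ completes $j$ on machine $i(j)$ at time $C_j$, let

$$F^{\mathcal S,k}=\sum_j w_{i(j)j}(C_j-r_j)^k .$$

The weighted $\ell_k$ norm is the $k$-th root of this quantity. In Sections 3–5, $\mathcal O$ is an optimal schedule on unit-speed machines, $0<\varepsilon\le1$, and $s=1+\varepsilon$.

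Each algorithm $\mathcal A$ below computes a number $Q_{ij}$ for every machine $i$ when $j$ arrives. It dispatches $j$ to a machine attaining $Q_j=\min_iQ_{ij}$. Let $\mathcal A_i(t)$ be the queue of unfinished jobs on machine $i$ at time $t$, and let $p_l(t)$ be the remaining size of job $l$. In formulas for $Q_{ij}$, all quantities at time $r_j$ are taken just before $j$ is dispatched.

The following lemma is our only use of $\mathcal O$ in Sections 4 and 5.2.

**Lemma 3.1.** *Let $a\ge0$ and $0\le b<1$. Suppose that functions $\beta_i\ge0$ satisfy $\sum_jQ_j=\sum_i\int\beta_i(t)\,dt=G$, and that*

$$Q_{ij}\le a\,w_{ij}(t-r_j+p_{ij})^k+b\,p_{ij}\,\beta_i(t)\qquad\text{for all } i,j \text{ and } t\ge r_j. \tag{3.1}$$

*Then $G\le\frac{2^ka}{1-b}F^{\mathcal O,k}$.*

*Proof.* Suppose $\mathcal O$ runs $j$ on machine $i$ during the set of times $T_j$, with flow-time $F_j$. The set $T_j$ has measure $p_{ij}$, and $t-r_j+p_{ij}\le2F_j$ on it. Averaging (3.1) over $T_j$ gives

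$$Q_j\le Q_{ij}\le 2^ka\,w_{ij}F_j^k+b\int_{T_j}\beta_i(t)\,dt .$$

The sets $T_j$ on one machine are disjoint. So summing over $j$ gives $G\le2^kaF^{\mathcal O,k}+bG$. ∎

## 4 Weighted flow-time on Unrelated Machines

### 4.1 The greedy algorithm

Machines have speed $s$. Each machine keeps its queue in decreasing order of *residual density* $w_{il}/p_l(t)$, and processes the first job. A new job is placed behind any jobs of equal residual density. Processing only raises the residual density of the first job, so two waiting jobs never exchange places.

Let $Q_{ij}$ be the increase in weighted flow-time caused by sending $j$ to $i$, if no more jobs arrive. A waiting job $l$ stays ahead of $j$ exactly when $w_{ij}p_l(r_j)\le w_{il}p_{ij}$. In that case $l$ delays $j$, at cost $w_{ij}p_l(r_j)/s$. Otherwise $j$ delays $l$, at cost $w_{il}p_{ij}/s$. Hence

$$Q_{ij}=\frac1s\Big(w_{ij}p_{ij}+\sum_{l\in\mathcal A_i(r_j)}\min\big(w_{ij}\,p_l(r_j),\;w_{il}\,p_{ij}\big)\Big). \tag{4.1}$$

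### 4.2 Analysis

Our goal is the following theorem.

**Theorem 4.1.** *The greedy algorithm with speed $1+\varepsilon$ satisfies $F^{\mathcal A,1}\le2(1+\frac1\varepsilon)F^{\mathcal O,1}$.*

Let $W_i(t)$ be the total weight of $\mathcal A_i(t)$.

**Lemma 4.1.** *For all $i,j$ and $t\ge r_j$, we have $Q_{ij}\le w_{ij}(t-r_j+p_{ij})+\frac{p_{ij}}{s}W_i(t)$.*

*Proof.* In (4.1), use the first term of the minimum for the jobs that finish by time $t$. Their remaining sizes add up to at most $s(t-r_j)$. Use the second term for the other jobs. Their weights add up to at most $W_i(t)$. ∎

*Proof of Theorem 4.1.* Both $\sum_jQ_j$ and $\sum_i\int W_i(t)\,dt$ equal $F^{\mathcal A,1}$. Apply Lemma 3.1 with $k=a=1$, $b=1/s$ and $\beta_i=W_i$. ∎

In [1], the result is stated for integer data as the existence of a dual solution of value $\Omega(\varepsilon F^{\mathcal A,1})$. This form also follows. Put $\alpha_j=Q_j/3$ and $\beta_{it}=\frac1{3s}\int_t^{t+1}W_i$. Averaging Lemma 4.1 over $[t,t+1]$ and using $p_{ij}\ge1$ gives the dual constraint $\frac{\alpha_j}{p_{ij}}-\beta_{it}\le\frac{w_{ij}}{p_{ij}}(t-r_j)+\frac{w_{ij}}2$. The dual value is $\sum_j\alpha_j-\sum_{i,t}\beta_{it}=\frac{\varepsilon}{3s}F^{\mathcal A,1}$.

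## 5 Extension to $\ell_k$ norm

Fix a real number $k\ge1$.

### 5.1 Scheduling Algorithm

The algorithm of [1] has two stages. The first is a simulated schedule $\mathcal A$, which has speed $s$ and orders its queues as in Section 4.1. For $l\in\mathcal A_i(t)$, let $R_l(t)$ be the total remaining size of $l$ and the jobs ahead of it, divided by $s$. This is the time that $l$ still needs if nothing else arrives. It decreases at rate one between arrivals, can only increase at an arrival, and reaches zero when $l$ finishes. Define $Q_{ij}$ as the increase in

$$\Phi(t)=\sum_i\sum_{l\in\mathcal A_i(t)}w_{il}R_l(t)^k$$

caused by sending $j$ to $i$.

The second stage is the schedule $\mathcal B$ that is actually run. It uses the same assignment as $\mathcal A$, has speed $s^2$, and on each machine processes the available job that $\mathcal A$ completes first. This rule is on-line, because waiting jobs never exchange places in $\mathcal A$.

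### 5.2 Analysis

Let

$$\beta_i(t)=k\sum_{l\in\mathcal A_i(t)}w_{il}R_l(t)^{k-1},\qquad G=\sum_i\int\beta_i(t)\,dt .$$

We first verify the two hypotheses of Lemma 3.1, and then bound the cost of $\mathcal B$ by $G$.

**Lemma 5.1.** $\sum_jQ_j=G$.

*Proof.* The function $\Phi$ starts and ends at zero. It jumps by $Q_j$ when $j$ arrives. At all other times it is continuous and decreases at rate $\sum_i\beta_i(t)$. ∎

**Lemma 5.2.** *Let $\lambda=4k/\varepsilon$. For all $i,j$ and $t\ge r_j$,*

$$Q_{ij}\le k\lambda^k\,w_{ij}(t-r_j+p_{ij})^k+\frac{p_{ij}}{1+\varepsilon/2}\,\beta_i(t).$$

*Proof.* Write $w=w_{ij}$, $q=p_{ij}/s$ and $D=t-r_j+p_{ij}$. Number the jobs of $\mathcal A_i(r_j)$ as $1,2,\dots$ in queue order, and put

$$w_l=w_{il},\qquad q_l=p_l(r_j)/s,\qquad y_l=q+q_1+\dots+q_l,\qquad y_0=q .$$

Thus $y_l=R_l(r_j)+q$. Suppose $j$ would be inserted behind the first $h$ jobs. Its own contribution to $\Phi$ is $wy_h^k$, and writing this as a telescoping sum gives

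$$Q_{ij}=wq^k+\sum_{l\le h}w\big(y_l^k-(y_l-q_l)^k\big)+\sum_{l>h}w_l\big(y_l^k-(y_l-q)^k\big).$$

By convexity, $y^k-(y-x)^k\le kxy^{k-1}$ for $0\le x\le y$. Also, $wq_l\le w_lq$ exactly when $l\le h$. Therefore

$$Q_{ij}\le wq^k+k\sum_l\min(wq_l,\;w_lq)\,y_l^{k-1}. \tag{5.1}$$

The position of $j$ plays no further role. Let $u\ge0$ be the last index with $y_u\le\lambda D$; it exists because $y_0\le D$.

For $l\le u$, use the first term of the minimum. These summands, together with $wq^k$, contribute at most

$$kw(\lambda D)^{k-1}(q+q_1+\dots+q_u)\le kw(\lambda D)^k .$$

For $l>u$, use the second term. Such a job is still waiting at time $t$, and

$$R_l(t)\ge R_l(r_j)-(t-r_j)\ge y_l-D\ge(1-1/\lambda)\,y_l>0 .$$

Bernoulli's inequality gives $(1-1/\lambda)^{k-1}\ge1-k/\lambda=1-\varepsilon/4$. So these summands contribute at most $q\beta_i(t)/(1-\varepsilon/4)$. The lemma follows because $s(1-\varepsilon/4)\ge1+\varepsilon/2$. ∎

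**Lemma 5.3.** $\varepsilon^{k-1}F^{\mathcal B,k}\le G$.

*Proof.* Fix a job $j$, assigned to machine $i$ and completed by $\mathcal B$ at time $C_j$, and fix $t\in(r_j,C_j)$. Let $H$ be the set of jobs on $i$ that $\mathcal A$ completes no later than $j$. Let $[t_0,t]$ be the longest interval ending at $t$ throughout which $\mathcal B$ has a released, unfinished job of $H$. Then $t_0\le r_j$.

During this interval $\mathcal B$ does $s^2(t-t_0)$ work, all of it on jobs of $H$ released in the interval. By time $t$, the schedule $\mathcal A$ has done at most $s(t-t_0)$ work on these jobs. So it has at least $s\varepsilon(t-r_j)>0$ of this work left. Since $j$ is the last job of $H$ in $\mathcal A$, it is still waiting, and $R_j(t)\ge\varepsilon(t-r_j)$. Hence the contribution of $j$ to $G$ is at least

$$\int_{r_j}^{C_j}kw_{ij}\big(\varepsilon(t-r_j)\big)^{k-1}dt=\varepsilon^{k-1}w_{ij}(C_j-r_j)^k. \qquad ∎$$

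The main theorem is now a matter of multiplying the constants.

**Theorem 5.1.** *For $k\ge1$ and $0<\varepsilon\le1$, the schedule $\mathcal B$, which has speed $(1+\varepsilon)^2$, is $\frac{24k}{\varepsilon^2}$-competitive for the weighted $\ell_k$ norm of flow-time.*

*Proof.* By Lemmas 5.1 and 5.2, Lemma 3.1 applies with $a=k\lambda^k$ and $\frac1{1-b}=1+\frac2\varepsilon\le\frac3\varepsilon$. Together with Lemma 5.3, this gives

$$F^{\mathcal B,k}\le\varepsilon^{1-k}\cdot\frac{3k}{\varepsilon}\Big(\frac{8k}{\varepsilon}\Big)^kF^{\mathcal O,k}=3k\Big(\frac{8k}{\varepsilon^2}\Big)^kF^{\mathcal O,k}.$$

Take $k$-th roots and use $3k\le3^k$. ∎

Replacing $\varepsilon$ by $\varepsilon/3$ gives a ratio of $O(k/\varepsilon^2)$ with speed at most $1+\varepsilon$.

*Remark.* Theorem 5.1 of [1] names $\mathcal A$, but its proof bounds $\mathcal B$, as ours does. For $k>1$, the schedule $\mathcal A$ itself is not competitive. At time $0$, release a job of size $s$ and weight $1$ that can run only on machine 1. Then, at each time $0,\dots,T-1$, release a job whose size and weight are $(s,2)$ on machine 1 and $(1,8^k)$ on machine 2. Since $2^k+1<8^k/s^k$, all of these go to machine 1, ahead of the first job. So $F^{\mathcal A,k}\ge T^k$, whereas $F^{\mathcal O,k}\le s^k+8^kT$.

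### 5.3 The dependence on $\varepsilon$

For $k\ge2$, one more estimate gives the right exponent.

**Corollary 5.1.** *For $k\ge2$, the ratio in Theorem 5.1 can be replaced by $24k/\varepsilon^{2-1/k}$.*

*Proof.* In the proof of Lemma 5.2, consider a job $l\le u$, and set $R_l(t)=0$ if it has finished. Since $R_l(t)\ge y_l-D$ and $y_l\le\lambda D$, the mean value theorem gives

$$y_l^{k-1}\le R_l(t)^{k-1}+(k-1)D(\lambda D)^{k-2}.$$

Substitute this in (5.1). For the first part, use $w_lq$ and charge it to the term of $l$ in $\beta_i(t)$, which was unused so far. For the second part, use $wq_l$. The second parts and $wq^k$ add up to at most $k^2D(\lambda D)^{k-2}wy_u\le k^2\lambda^{k-1}wD^k$. Thus $a$ improves by a factor of $k/\lambda=\varepsilon/4$. ∎

The lower bound combines a pairing of machines, in the manner of Azar, Naor and Rom [2], with the usual stream of small jobs.

**Theorem 5.2.** *Let $k\ge1$ and $0<\varepsilon\le1/8$. Every deterministic algorithm with speed $1+\varepsilon$ that assigns each job irrevocably on arrival has competitive ratio $\Omega(1/\varepsilon^{2-1/k})$ for the weighted $\ell_k$ norm, on a number of machines that depends on $\varepsilon$.*

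*Proof.* Let $N=\lfloor1/(8\varepsilon)\rfloor$ and $T=N^2$, and take $m=2^T$ machines. At each time $0,\dots,T-1$, pair up machines that have received equally many jobs in each earlier round. For each pair, release a job of unit size and weight that can run on either machine. Then release another that can run only on the machine just chosen. In each round a machine receives two jobs or none, and each of the $2^T$ possible histories occurs exactly once.

The load of a uniformly random machine is therefore $T+X$, where $X$ is a sum of $T$ independent random signs. We have $\mathbb EX^2=T$ and $\mathbb EX^4\le3T^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge N/2]\ge3/32$. Call the machines with $X\ge N/2$ *heavy*.

Let $1/\eta$ be a large integer. At each time $T,T+\eta,\dots,2T-\eta$, release for every machine a job of size $\eta$ and weight $\eta^{1-k}$ that can run only there. An offline schedule can run every job of the instance immediately on release, so $F^{\mathcal O,k}\le2mT$.

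At time $2T$, a heavy machine has at least $N/2-2\varepsilon T\ge N/4$ work left. If at least half of it belongs to unit jobs, these cost at least $NT^k/8$. Otherwise at least $N/(8\eta)$ small jobs are waiting, and their ages are distinct positive multiples of $\eta$. These cost at least $(N/8)^{k+1}\eta^{-k}/(k+1)$, which exceeds $NT^k/8$ when $\eta$ is small enough. So the algorithm pays at least $\frac3{512}N^{2k-1}F^{\mathcal O,k}$. Take $k$-th roots. ∎

## 6 Weighted Flow-time + Energy on Unrelated Machines

Now a machine may run at any speed $\sigma$, and then uses power $\sigma^\gamma$, where $\gamma>1$. Put $\theta=1/\gamma$ and $c=1-\theta$. The *fractional weight* of a waiting job $l$ on machine $i$ is $w_{il}p_l(t)/p_{il}$. Its integral over time is the fractional weighted flow-time of $l$.

### 6.1 The algorithm

Let $V_i(t)$ be the total fractional weight of $\mathcal A_i(t)$. In the schedule $\mathcal A$ of [1], machine $i$ processes the job of highest density $w_{il}/p_{il}$ at speed $V_i(t)^\theta/c$. The number $Q_{ij}$ is the increase in fractional weighted flow-time caused by sending $j$ to $i$, if no more jobs arrive. At every time, the schedule $\mathcal B$ runs the same job as $\mathcal A$, faster by a factor of $1+\theta$. It idles if it has already finished that job.

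### 6.2 Analysis

We describe a queue by its density profile, as in Bansal, Chan and Pruhs [3]. Let $V_i(t,x)$ be the fractional weight of the jobs in $\mathcal A_i(t)$ with $p_{il}/w_{il}\ge x$. Arrivals can only increase it.

Suppose the job being processed has $p_{il}/w_{il}=x^*$. For $x\le x^*$, the value $V_i(t,x)=V_i(t)$ decreases at rate $V_i(t)^\theta/(cx^*)$. For $x>x^*$, it is constant. Differentiating gives two facts:

1. $\frac{c}{1+c}\int_0^\infty V_i(t,x)^{1+c}dx$ decreases at rate $V_i(t)$. So it equals the fractional weighted flow-time still to be incurred on $i$ if nothing else arrives.
2. For any $z>0$, the integral $\int_0^zV_i(t,x)^c\,dx$ decreases at rate $\min(z,x^*)/x^*\le1$.

The second fact takes the place of the monotonicity property in [1], which compares runs on different instances.

**Lemma 6.1.** *Write $w=w_{ij}$ and $p=p_{ij}$. For all $t\ge r_j$, we have $Q_{ij}\le c\big(w(t-r_j)+pV_i(t)^c+pw^c\big)$.*

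*Proof.* Job $j$ adds $w$ to the profile on $(0,z]$, where $z=p/w$. By the first fact, the convexity of $v^{1+c}$ and the subadditivity of $v^c$,

$$Q_{ij}\le cw\int_0^z\big(V_i(r_j,x)+w\big)^cdx\le cw\int_0^zV_i(r_j,x)^c\,dx+cpw^c .$$

By the second fact, the last integral is at most $(t-r_j)+zV_i(t)^c$. ∎

**Theorem 6.1.** *For $\gamma>1$, the schedule $\mathcal A$ is $12\gamma$-competitive for fractional weighted flow-time plus energy. The schedule $\mathcal B$ is $O(\gamma^2)$-competitive for weighted flow-time plus energy.*

*Proof.* Take any schedule, and suppose it runs $j$ on machine $i$ at speed $\sigma(t)$ for $t\in T_j$. In this schedule, let $v_j(t)$ be the fractional weight of $j$, let $f_j$ be its fractional weighted flow-time, and let $E_j$ be the energy spent on it. Put $K=\sum_j(f_j+E_j)$. With $w,p$ as in Lemma 6.1,

$$f_j=\int_{T_j}\frac{\sigma(t)}{p}\,w(t-r_j)\,dt,\qquad pw^c=(1+c)\int_{T_j}\sigma(t)v_j(t)^c\,dt .$$

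Young's inequality gives $\sigma v^c\le\sigma^\gamma+cv$ for all $\sigma,v\ge0$. In particular, $pw^c\le2(E_j+f_j)$. Averaging Lemma 6.1 over $T_j$ with density $\sigma(t)/p$, and applying Young's inequality to $\sigma V_i^c$, we get

$$Q_j\le3c(f_j+E_j)+c^2\int_{T_j}V_i(t)\,dt .$$

The fractional weighted flow-time of $\mathcal A$ is $F=\sum_jQ_j=\sum_i\int V_i(t)\,dt$. Summing over $j$ gives $F\le3cK/(1-c^2)\le3c\gamma K$. The energy of $\mathcal A$ is $c^{-\gamma}F\le3e\gamma K$, since $c^{1-\gamma}\le e$. This proves the first statement.

The second follows by the standard conversion [5]. While a job is unfinished in $\mathcal B$, its fractional weight in $\mathcal A$ is at least a $1/(1+\gamma)$ fraction of its weight. So the weighted flow-time of $\mathcal B$ is at most $(1+\gamma)F$. Its energy is at most $(1+\theta)^\gamma\le e$ times that of $\mathcal A$. Finally, $K$ is at most the weighted flow-time plus energy of the schedule we compared with. ∎
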